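\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dem}{\mathrm{dem}}

\title{Minimum Congestion Routing with Few Paths per Flow\\ in Data-Center Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Clos network with $N$ middle switches can carry, with congestion $1$, any traffic that its servers can send and receive, provided that each flow is spread over all $N$ paths. With one path per flow, congestion $3/2$ can be unavoidable. Ferreira, Atre, Sherry, Dinitz, and Sobrinho asked what happens in between. Cutting each flow into $k$ equal parts guarantees congestion $1+1/k$. Can $k$ paths do substantially better? Can they remove the overload altogether?

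We show that the worst-case minimum congestion with $k$ paths per flow is
\[
1+\Theta\Big(\frac{1}{k\sqrt N}\Big).
\]
This holds for $C\log\log N\le k\le\sqrt N/5$, where $C$ is an absolute constant, when the number $R$ of top-of-rack switches per side lies between $N$ and $2^{N^{1/5}}$. The upper bound comes from an offline randomized algorithm that runs in expected polynomial time and splits flows unevenly. The lower bound also holds for all smaller $k$. Last, for $R=\Theta(N)$, we show that congestion $1$ can require $\Omega(\sqrt N)$ paths for some flow, and is always attainable with $O(N^{2/3})$ paths per flow.
\end{abstract}

\section{Introduction}

Data-centers are commonly wired as \emph{Clos networks}. Each top-of-rack (ToR) switch serves $N$ servers and is linked to $N$ middle switches, so each flow has $N$ paths to choose from. The quality of a routing is measured by its \emph{congestion}, the largest ratio of load to capacity on a link. Dividing every flow evenly among its $N$ paths gives congestion at most $1$, which is why the topology is said to offer full bisection bandwidth.

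That guarantee assumes a transport protocol that can use every path at once. Ferreira, Atre, Sherry, Dinitz, and Sobrinho~\cite{FAS} studied the opposite case, in which each flow uses one path, and proved that the worst-case minimum congestion is then between $3/2$ and $9/5$. A multipath protocol sits between these cases: it can split a flow, but it keeps state for each path in use. The same authors close their paper by asking for the trade-off between the number of paths per flow and the congestion. We take up two forms of this question:

\begin{enumerate}[label=(\textbf{Q\arabic*})]
\item \textbf{What congestion can be guaranteed when each flow uses at most $\boldsymbol{k}$ paths?}
\item \textbf{How many paths per flow does it take to guarantee congestion $\mathbf 1$?}
\end{enumerate}

Earlier work gives a first estimate. The algorithm of Melen and Turner~\cite{MT} routes unsplittable flows with congestion at most $1$ plus the largest demand. Applied after each flow is cut into $k$ equal parts, it gives congestion $1+1/k$. We know of no better published bound for arbitrary traffic and $2\le k<N$, and of no lower bound that rules out congestion $1$ with a constant number of paths. Recently, Gajjala and Khan~\cite{GK} showed that $(1+o(1))N$ middle switches carry unsplittable flows with congestion $1$ if each pair of ToR switches exchanges at most one flow. They also showed that, without this restriction, $4N/3$ middle switches can be necessary.

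Thus, the known bounds are consistent with two very different situations. An overload of order $1/k$ might be inherent, however large the network. Or a few paths per flow might always suffice to remove it. We show that neither is the case.

\section{Summary of Results}

Throughout, the network has $N$ middle switches, $R$ input ToR switches, and $R$ output ToR switches. All flows are known in advance. A \emph{$k$-path routing} divides each flow, in arbitrary proportions, among at most $k$ paths.

\medskip
\textbf{Main Result: A Routing Algorithm for $\boldsymbol k$ Paths.} Our algorithm reduces the overload from $1/k$ to $O(1/(k\sqrt N))$, once $k$ exceeds a constant times $\log\log N$ and as long as $R$ is not enormous.

\begin{theorem}\label{thm:upper}
There are an absolute constant $C_0$ and a randomized algorithm, running in expected polynomial time, that for all $N,R\ge2$, all $k\ge1$, and every set of flows returns a $k$-path routing with congestion at most
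\[
1+C_0\left(\frac1{k\sqrt N}+\frac{\ln N\,\ln^2R}{kN}+2^{-2^{k/C_0}}\right).
\]
\end{theorem}

The algorithm cuts the traffic between each pair of ToR switches into identical large pieces and a few small pieces of distinct sizes. It then fills the middle switches one at a time. The difficulty is that a small piece needs room at both of its ends, while the large pieces dictate where room is left. We let each ToR switch offer room at random, with probability of order $1/\sqrt N$. By the birthday principle, this is the rate at which two ToR switches begin to offer room on a common middle switch. We then show that almost all the room offered can be filled.

\medskip
\textbf{A Matching Lower Bound.} The square root is forced by the problem.

\begin{theorem}\label{thm:lower}
If $1\le k\le\sqrt{N/5}$ and $R\ge5k\sqrt N$, then there is a set of flows for which every $k$-path routing has congestion greater than $1+1/(18k\sqrt N)$.
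\end{theorem}

The proof uses a \emph{relay gadget}, which forces one group of flows to follow nearly the same middle switches as another. With relays, we make the middle switches cover a grid by small rectangles, and such a cover must cut some row or column many times. The two theorems together answer \textbf{Q1}, up to a constant factor in the overload, in the following range.

\begin{corollary}\label{cor:tight}
There is an absolute constant $C$ such that the following holds for $N\ge C$, $N\le R\le2^{N^{1/5}}$, and $C\ln\ln N\le k\le\sqrt N/5$.
\begin{enumerate}[label=(\textbf{\arabic*})]
\item The worst-case congestion of an optimal $k$-path routing is $1+\Theta(1/(k\sqrt N))$.
\item If middle switches are added while each ToR switch keeps $N$ servers, then the least number of them that always permits a $k$-path routing with congestion at most $1$ is $N+\Theta(\sqrt N/k)$.
\end{enumerate}
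\end{corollary}

\textbf{Routing with Congestion $\mathbf 1$.} For \textbf{Q2} our bounds do not meet. For $R=\Theta(N)$, they show that the number of paths needed is polynomial in $N$, and yet a vanishing fraction of those available.

\begin{theorem}\label{thm:exact}
Let $N\ge2$ and $R\ge3$. If $10k^2<\min\{N,R\}$, then some set of flows has no $k$-path routing with congestion at most $1$. Conversely, every set of flows has a routing with congestion at most $1$ and $O(R^{2/3}+\ln N\ln\ln R)$ paths per flow, which can be found in expected polynomial time.
\end{theorem}

\subsection{Roadmap}

Definitions are given in \S\ref{sec:setting}. We prove Theorem~\ref{thm:upper} in \S\ref{sec:upper}, Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight} in \S\ref{sec:lower}, and Theorem~\ref{thm:exact} in \S\ref{sec:exact}. Related work and open questions follow in \S\ref{sec:related} and \S\ref{sec:open}.

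\section{Problem Setting}\label{sec:setting}

\subsection{Clos Networks}

We use the model of~\cite{FAS}. The network $C_{N,R}$ has $R$ input switches, $N$ middle switches, and $R$ output switches. Input and output switches are called ToR switches. Each middle switch has one link from every input switch and one link to every output switch. There are $N$ source servers at each input switch and $N$ destination servers at each output switch. All capacities are $1$.

\subsection{Minimum Congestion Routing with $k$ Paths}

A flow $f$ has a source server, a destination server, and a demand $\dem(f)>0$. In a \emph{set of flows}, the demands at each server sum to at most $1$. In particular,
\begin{equation}\label{eq:tor}
\text{every demand is at most $1$, and the demands at each ToR switch sum to at most $N$.}
\end{equation}
Our upper bounds use only~\eqref{eq:tor}. Our lower bounds respect the constraint at every server.

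A routing chooses amounts $x_f(m)\ge0$, for $m\in[N]$, with $\sum_mx_f(m)=\dem(f)$. It is a $k$-path routing if each flow has at most $k$ nonzero amounts. The load of the link between ToR switch $v$ and middle switch $m$ is the sum of $x_f(m)$ over the flows at $v$. The congestion of the routing is the largest such load.

We write $a_+=\max\{a,0\}$. Running times count operations on real numbers, and constants are not optimized. We rely on the following theorem on \emph{dependent rounding}.

\begin{theorem}[Gandhi, Khuller, Parthasarathy, and Srinivasan~\cite{GKPS}]\label{thm:round}
Given a bipartite multigraph with values $x_e\in[0,1]$ on its edges, one can sample $X_e\in\{0,1\}$ in polynomial time so that:
\begin{enumerate}[label=(\textbf{R\arabic*})]
\item $\E X_e=x_e$ for every edge $e$.
\item At every vertex $v$, the sum $\sum_{e\ni v}X_e$ is the floor or the ceiling of $\sum_{e\ni v}x_e$.
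\item For every set $T$ of edges at a common vertex and each $b\in\{0,1\}$,
\[
\Pr[X_e=b\text{ for all }e\in T]\le\prod_{e\in T}\Pr[X_e=b].
\]
\end{enumerate}
\end{theorem}

The multigraph case follows from the case of simple graphs: replace each edge by a path with values $x_e,1-x_e,x_e$. By R2, the outer edges of this path are rounded alike.

\section{A Routing Algorithm for $k$ Paths}\label{sec:upper}

We describe the algorithm in \S\ref{sec:design} and prove its guarantee in \S\ref{sec:analysis}.

\subsection{Designing the Algorithm}\label{sec:design}

The parameters are a target congestion $\gamma\ge1$, an even integer $K\ge2$, and an integer $J\ge226$. They are fixed at the end of the analysis. Set $\delta=2^{-(9/8)^{J-226}}$. We measure traffic in \emph{units} of $\gamma/K$, so that a link may carry $K$ units. Phase 1 cuts the traffic into pieces, and Phase 2 assigns each piece to one middle switch.

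\subsubsection{Phase 1}

A \emph{unit piece} has size $1$. A \emph{small piece} has a size from the following set $\mathcal S$. For each $i\ge0$, the sizes of \emph{level} $i$ are the numbers $1/q$ such that $q\ge2$ is a multiple of $8^i$ and $16^i\le q<16^{i+1}$. For a size $s$ of level $i$, let $h_s=8^{-i}$ and $\eta_s=4^{-i}$. Level $i$ has at most $15\cdot2^i$ sizes. Therefore,
\begin{equation}\label{eq:sizes}
h_s/s\in\mathbb Z,\qquad h_s\le\eta_s,\qquad s\le\eta_s^2,\qquad
\sum_{s\in\mathcal S}s\le\sum_{s\in\mathcal S}\eta_s\le30.
\end{equation}

Consider an input--output pair whose flows total $W$ units, and let $W'=(1+\delta)W+1/R$. Create $\lfloor W'\rfloor$ unit pieces for the pair. Then repeatedly cut from the remainder of $W'$ a small piece of the largest size that fits. Stop when the remainder is below $1/R$ or $J$ small pieces have been cut.

Lay the pieces of the pair end to end on a line, unit pieces first. Lay its flows end to end on the same line, from the same origin, as in McNaughton's rule~\cite{McN}. Each part of a flow will follow the piece that covers it.

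\subsubsection{Phase 2}

View the unassigned pieces as edges of a bipartite multigraph on the $2R$ ToR switches. Let $d_v$ be their total size at $v$. Define
\[
z=\lceil\ln(128R^2)\rceil,\qquad \Gamma=216+120z,\qquad H=\Gamma\ln(2R),\qquad
\Lambda(d)=\Gamma\ln\sum_ve^{d_v/\Gamma}.
\]
The potential $\Lambda$ is convex, and it satisfies $\Lambda(d)\ge\Lambda(0)=H$ and $\max_vd_v\le\Lambda(d)\le\max_vd_v+H$. Let $\Lambda^*=\max\{52H,\,4\cdot10^8\}$. Both $H$ and $\Lambda^*$ are $O(\ln^2R)$.

While $\Lambda>\max\{K,\Lambda^*\}$, the algorithm performs the following iteration. It computes the positive number $t$ with
\begin{equation}\label{eq:t}
\frac{\Lambda}{t}+\frac{400}{\sqrt t}=K.
\end{equation}
Thus $t>\Lambda/K>1$, and $t$ estimates the number of middle switches still needed. The algorithm samples sets of pieces with the procedure \textsc{Select} below, until it finds one whose removal leaves a potential
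\begin{equation}\label{eq:drop}
\Lambda'\le\Lambda-K+\frac{5000}{\sqrt t}+\frac{13H}{t}.
\end{equation}
It assigns that set to a new middle switch. After the last iteration, it assigns the remaining pieces to further new middle switches by first fit, with $K$ units allowed per link.

\medskip
\textbf{Procedure \textsc{Select}.} If $t<4$, the procedure applies Theorem~\ref{thm:round} to the pieces of each size separately, with all values equal to $1/t$. If $t\ge4$, it sets $\rho=2/\sqrt t$ and takes four steps.

\medskip
\emph{Step 1: Reserving room.} Consider each size $s\in\mathcal S$ with $s>1/(2R)$. There are at most $2R$ such sizes. The following notation depends on $s$, which we suppress. Write $u\sim v$ if an unassigned piece of size $s$ joins $u$ and $v$, and set
\[
\pi=\rho\eta_s,\qquad\beta=\frac{s}{2t},\qquad\mu_v=\beta\,|\{u:u\sim v\}|.
\]
Let $\omega_v$ be the least multiple of $\rho h_s$ that is at least $\mu_v+2\pi$, and let $\theta_v=\pi/\omega_v$. From~\eqref{eq:sizes},
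\begin{equation}\label{eq:par}
\mu_v+2\pi\le\omega_v\le\mu_v+3\pi,\qquad\theta_v\le\frac12,\qquad
\frac{\beta}{\pi\omega_v}\le\frac{\theta_v}{8}.
\end{equation}
Switch $v$ creates $\omega_v/(\rho h_s)$ \emph{slots} of length $h_s$, reserved for size $s$. It then packs the slots of all sizes, longest first, into \emph{bins} of length $1$. The lengths are powers of $1/8$, so all bins of $v$ are full except possibly the last.

\medskip
\emph{Step 2: Choosing unit pieces and bins.} Divide the unit pieces into two halves whose degrees differ by at most $1$ at each ToR switch (use R2 with all values $1/2$). Fix this division.

For each half, form the following bipartite multigraph. Its unit pieces are edges of value $1/t$. Every bin of an input switch is an edge of value $\rho$ from that switch to one extra vertex on the output side. Every bin of an output switch is likewise an edge of value $\rho$ to one extra vertex on the input side. Each of the two graphs has its own copy of every bin. Round the two graphs \emph{independently} by Theorem~\ref{thm:round}, and select the unit pieces rounded to $1$.

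For a size $s$, let $\omega_v\xi_v$ be the total length of the slots for $s$ in the bins of $v$ chosen by the first rounding. Define $\xi'_v$ in the same way from the second rounding. The slots for $s$ at $v$ have total length $\omega_v/\rho$, so
\begin{equation}\label{eq:xi}
\E\xi_v=\E\xi'_v=1,\qquad0\le\xi_v,\xi'_v\le1/\rho.
\end{equation}
The \emph{room} for size $s$ at $v$ is $B_v=\omega_v(\xi_v+\xi'_v)$, an integer multiple of $s$.

\medskip
\emph{Step 3: Filling the room fractionally.} Fix a size $s$. We pair the input bins of one rounding with the output bins of the other, so that the two ends of a piece offer room independently. For an input switch $u$, an output switch $v$, and an integer $j\ge1$, let
\[
A_u=\sum_{w\sim u}\beta(1+\theta_w)\xi'_w,\qquad
D_v(j)=\sum_{w\sim v}\beta(1-j\theta_w)_+\,\xi_w .
\]
Let $G_v$ be the least $j\ge1$ with $D_v(j)\le\mu_v+\pi$. It exists because $D_v(j)=0$ for large $j$. For $u\sim v$, define
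\[
f^0_{uv}=\beta\,\xi_u\xi'_v(1+\theta_v)\min\{1,\mu_u/A_u\},\qquad
f_{uv}=f^0_{uv}\,(1-G_v\theta_u)_+,
\]
with $f^0_{uv}=0$ if $A_u=0$. The factor $1+\theta_v$ gives $u$ a surplus that offsets the fluctuations of its neighbors. The factor $1-G_v\theta_u$ removes any overload at $v$. It takes the largest fraction from the neighbors with the fewest pieces, which keeps the expected loss of every neighbor of order $\pi$.

Let $F^{\mathrm{in}}$ be the sum of $f$ and the function obtained by exchanging $\xi$ and $\xi'$ in its definition. Define $F^{\mathrm{out}}$ in the same way, with the roles of inputs and outputs exchanged. The first of these functions serves the inputs well, and the second serves the outputs well. Merge them into one function $F$ by Claim~\ref{cl:merge} below.

\medskip
\emph{Step 4: Choosing small pieces.} For each size $s$, apply Theorem~\ref{thm:round} to the pieces of size $s$ with values $F_{uv}/s$, and select those rounded to $1$.

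\subsection{Analyzing the Algorithm}\label{sec:analysis}

The analysis consists of three lemmas, concerning Phase 1, one call to \textsc{Select}, and the whole of Phase 2.

\begin{lemma}\label{lem:cut}
The pieces of a pair with $W$ units of traffic have total size between $W$ and $(1+\delta)W+1/R$. Its small pieces have distinct sizes, all greater than $1/(2R)$.
\end{lemma}

\begin{proof}
Let $s=1/q$ have level $i$, and let $s'=1/q'$ be the next larger element of $\mathcal S\cup\{1\}$. If $i=0$, then $q'=q-1$. If $i\ge1$, then $q'\ge q-8^i$, so $s'/s-1\le1/(2^i-1)\le2^{1-i}$. Since $s^{1/4}>2^{-i-1}$, in both cases
\[
s'-s\le s\min\{1,4s^{1/4}\}.
\]
A piece of size $s$ is cut from a remainder in $[s,s')$. That remainder is at least $1/R$ and less than $2s$. Hence $s>1/(2R)$, and the next piece is smaller than $s$.

The total size is at most $W'$. If the cutting stops with a remainder below $1/R$, the total is at least $W$. Otherwise, there are $J$ small pieces $s_1>\dots>s_J$. Levels $0$ through $3$ contain at most $225$ sizes, so $s_{226}\le2^{-16}$. For $j\ge226$, the remainder after piece $j$ is thus less than $4s_j^{5/4}\le s_j^{9/8}$. It follows that $s_J^{1/8}\le\delta$, and that the last remainder is at most $\delta s_J$. The total is therefore at least $W'/(1+\delta)\ge W$.
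\end{proof}

In particular, the pieces of each small size form a simple graph. If $U_v$ is the number of unassigned unit pieces at $v$, then
\begin{equation}\label{eq:deg}
d_v/t=U_v/t+\sum_s2\mu_v .
\end{equation}

\begin{lemma}\label{lem:select}
Let $t\ge4$, and let $y_v$ be the total size at $v$ of the pieces returned by \textsc{Select}. Then:
\begin{enumerate}[label=(\textbf{P\arabic*})]
\item Always, $y_v\le K$ for all $v$.
\item $\E y_v\ge d_v/t-720/\sqrt t$ for all $v$.
\item With probability at least $7/8$, all $v$ satisfy $y_v\ge d_v/t-\Gamma$.
\end{enumerate}
\end{lemma}

\textbf{Preliminaries to the proof of Lemma~\ref{lem:select}.} We need three claims, each for a fixed size $s$. For a function $f$ on the edges, $f(v)$ denotes its sum over the edges at $v$.

\begin{claim}\label{cl:mgf}
Let $u$ range over the ToR switches of one side. Suppose that the numbers $\lambda_u$ are all nonnegative or all nonpositive, and that $|\lambda_u|\le\omega_u$. Let $Q=\sum_u\lambda_u(1+\lambda_u/\omega_u)$. Then
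\[
\E\, e^{\sum_u\lambda_u\xi_u}\le e^{Q}.
\]
In the nonnegative case, also $\E[\xi_w\,e^{\sum_u\lambda_u\xi_u}]\le e^{Q+1}$ for every $w$ on that side. The same holds for $\xi'$.
\end{claim}

\begin{proof}
For a bin $b$ of $u$, let $X_b$ indicate that $b$ is chosen, let $c_b\le1$ be the length of its slots for $s$, and set $a_b=\lambda_uc_b/\omega_u$. Then $|a_b|\le1$ and $\sum_u\lambda_u\xi_u=\sum_ba_bX_b$. Over the bins of $u$ we have $\rho\sum c_b=\omega_u$, and therefore $\rho\sum a_b=\lambda_u$ and $\rho\sum a_b^2\le\lambda_u^2/\omega_u$.

All bins of one side meet at an extra vertex, so R3 applies to them. In the nonnegative case, $\prod_be^{a_bX_b}$ expands as a multilinear polynomial in the $X_b$ with nonnegative coefficients. In the nonpositive case, the same is true in the variables $1-X_b$. Either way,
\[
\E\prod_be^{a_bX_b}\le\prod_b\big(1+\rho(e^{a_b}-1)\big)\le\exp\Big(\rho\sum_b(a_b+a_b^2)\Big)\le e^Q.
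\]
In the nonnegative case, the same expansion gives $\E[X_b\prod_{b'}e^{a_{b'}X_{b'}}]\le\rho e^{a_b}e^Q\le\rho e^{Q+1}$. Multiply by $c_b/\omega_w$ and sum over the bins of $w$.
\end{proof}

\begin{claim}\label{cl:fill}
The function $f$ of Step 3 satisfies $f_{uv}\le s/2$, $f(u)\le\omega_u\xi_u$ at inputs, and $f(v)\le\omega_v\xi'_v$ at outputs. The loss $\ell_u=\mu_u\xi_u-f(u)$ at an input satisfies $\E\ell_u\le6\pi$. With probability at least $1-2Re^{-z}$, all inputs have $\ell_u\le2z\eta_s$.
\end{claim}

\begin{proof}
\emph{Capacities.} By~\eqref{eq:xi}, $f_{uv}\le\frac32\beta\rho^{-2}=3s/16$. At an input,
\[
f(u)\le f^0(u)=\xi_u\min\{A_u,\mu_u\}\le\omega_u\xi_u.
\]
At an output, $D_v(G_v)\le\mu_v+\pi\le(1-\theta_v)\omega_v$. Hence $f(v)\le\xi'_v(1+\theta_v)D_v(G_v)\le\omega_v\xi'_v$.

\emph{Shortfall at an input.} Apply Claim~\ref{cl:mgf} to $\xi'$, with $\lambda_v=-\beta(1+\theta_v)/\pi$ for $v\sim u$ and $\lambda_v=0$ otherwise. By~\eqref{eq:par}, $|\lambda_v|/\omega_v\le\theta_v/4$. Each neighbor thus contributes to $Q$ at most
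\[
-(\beta/\pi)(1+\theta_v)(1-\theta_v/4)\le-\beta/\pi.
\]
So $\E e^{(\mu_u-A_u)/\pi}\le1$, which gives
\begin{equation}\label{eq:short}
\Pr[\mu_u-A_u>x\pi]\le e^{-x}\quad(x\ge0),\qquad\E(\mu_u-A_u)_+\le\pi.
\end{equation}

\emph{Overload at an output.} Fix $v$ and $j\ge1$. Apply Claim~\ref{cl:mgf} to $\xi$, with $\lambda_w=j\beta(1-j\theta_w)_+/\pi$ for $w\sim v$ and $\lambda_w=0$ otherwise. If $\lambda_w>0$, then $\lambda_w/\omega_w\le j\theta_w/8<1$, and $w$ contributes to $Q$ at most
\[
(j\beta/\pi)(1-j\theta_w)(1+j\theta_w/8)\le j\beta/\pi.
\]
Thus $Q\le j\mu_v/\pi$. The event $G_v>j$ implies $\sum_w\lambda_w\xi_w=jD_v(j)/\pi>j\mu_v/\pi+j$. The two parts of Claim~\ref{cl:mgf} now give, for every input $u$,
\begin{equation}\label{eq:over}
\Pr[G_v>j]\le e^{-j},\qquad\E[\xi_uG_v]\le1+\sum_{j\ge1}e^{1-j}\le3.
\end{equation}

\emph{The loss.} From the definition of $f$,
\[
\ell_u\le\xi_u(\mu_u-A_u)_++\theta_u\sum_{v\sim u}G_vf^0_{uv}.
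\]
The variables $\xi_u$ and $G_v$ depend only on the first rounding, while $A_u$ and $\xi'_v$ depend only on the second. Using $f^0_{uv}\le\frac32\beta\xi_u\xi'_v$, independence, \eqref{eq:short}, and~\eqref{eq:over}, we obtain
\[
\E\ell_u\le\pi+\tfrac92\,\theta_u\mu_u\le6\pi.
\]
With probability at least $1-2Re^{-z}$, all inputs have $\mu_u-A_u\le z\pi$ and all outputs have $G_v\le z$. In that event, $\ell_u\le z\pi\xi_u+z\theta_u\mu_u\xi_u\le2z\pi/\rho=2z\eta_s$.
\end{proof}

The last claim is the flow version of the Mendelsohn--Dulmage theorem~\cite{MD}.

\begin{claim}\label{cl:merge}
One can find in polynomial time a function $F$ such that $0\le F_{uv}\le s$ on every edge, $F(w)\le B_w$ at every ToR switch, $F(u)\ge F^{\mathrm{in}}(u)$ at inputs, and $F(v)\ge F^{\mathrm{out}}(v)$ at outputs.
\end{claim}

\begin{proof}
By Claim~\ref{cl:fill} and symmetry, $F^{\mathrm{in}}$ and $F^{\mathrm{out}}$ both satisfy the first two conditions. View $F^{\mathrm{out}}-F^{\mathrm{in}}$ as a network flow, directed toward the output on edges where it is positive, and toward the input elsewhere. Decompose it into directed cycles, and paths from vertices of net outflow to vertices of net inflow. Obtain $F$ by adding to $F^{\mathrm{in}}$ the paths that end at outputs.

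Every edge value and every vertex sum of $F$ lies between its values under the two given functions. No sum at an input decreases. An output of net inflow reaches its sum under $F^{\mathrm{out}}$, and any other output stays at or above that sum.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:select}}]
Switch $v$ has between $\sum_s\omega_v/\rho$ and $\sum_s\omega_v/\rho+1$ bins. By~\eqref{eq:sizes}, \eqref{eq:par}, and~\eqref{eq:deg}, the sum $\phi_v$ of the values at $v$ in either graph of Step 2 satisfies
\[
\frac{d_v}{2t}-1\le\phi_v\le\frac{d_v}{2t}+\frac1{2t}+91\rho\le\frac K2.
\]
The last inequality follows from~\eqref{eq:t}.

\emph{Property P1.} Since $K/2$ is an integer, each rounding chooses at most $K/2$ unit pieces and bins at $v$ altogether. Since $B_v/s$ is an integer, Step 4 selects pieces of size $s$ totalling at most $B_v$ at $v$. These fit in the slots of the chosen bins, so $y_v\le K$.

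\emph{Property P2.} By Claims~\ref{cl:fill} and~\ref{cl:merge}, $\E F(v)\ge2\mu_v-12\pi$ for every size and every ToR switch $v$. By R1 and~\eqref{eq:deg},
\[
\E y_v\ge d_v/t-12\rho\sum_s\eta_s\ge d_v/t-720/\sqrt t.
\]

\emph{Property P3.} The first rounding chooses at least $d_v/(2t)-2$ edges at $v$. The number of bins among them is at most
\[
\sum_s\omega_v\xi_v+1\le\sum_s\mu_v\xi_v+\sum_s3\pi/\rho+1\le\sum_s\mu_v\xi_v+91.
\]
The same holds for the second rounding. Hence the number of selected unit pieces at $v$, plus $\sum_s\mu_v(\xi_v+\xi'_v)$, is at least $d_v/t-186$.

Claim~\ref{cl:fill} is used four times per size, so at most $8R$ times. With probability at least $1-16R^2e^{-z}\ge7/8$, its last conclusion holds every time. Then $F(v)\ge\mu_v(\xi_v+\xi'_v)-4z\eta_s$ for all $s$ and $v$. Step 4 loses at most a further $s$ per size. Summing over sizes gives $y_v\ge d_v/t-186-120z-30=d_v/t-\Gamma$.
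\end{proof}

\begin{lemma}\label{lem:pack}
There is an absolute constant $C_1$ with the following property. Let $n\ge2$ be an integer and $\Delta(n)=C_1(\sqrt n+\ln n\ln^2R)$. If initially $d_v\le Kn-\Delta(n)$ for all $v$, then Phase 2 uses at most $n$ middle switches and places at most $K$ units on each link. Each iteration makes $O(1)$ calls to \textsc{Select} in expectation.
\end{lemma}

\begin{proof}
\emph{One iteration.} If $t<4$, then $|y_v-d_v/t|\le1+\sum_ss\le31$. So $y_v\le K$ by~\eqref{eq:t}. Moreover, $\Lambda'\le(1-1/t)\Lambda+31+H$, which implies~\eqref{eq:drop}.

Let $t\ge4$. The loads are at most $K$ by P1. Set $\tilde d=(1-1/t)d$, $\tilde\Lambda=\Lambda(\tilde d)$, and $p_v=e^{(\tilde d_v-\tilde\Lambda)/\Gamma}$, so that $\sum_vp_v=1$. By convexity and~\eqref{eq:t},
\[
\tilde\Lambda\le(1-1/t)\Lambda+H/t=\Lambda-K+400/\sqrt t+H/t.
\]
The entropy of $p$ is at most $\ln(2R)$, so $\sum_vp_v\tilde d_v\ge\tilde\Lambda-H\ge(1-1/t)(\Lambda-H)-H$. Hence $\sum_vp_vd_v\ge\Lambda-3H$. By P1 and P2, the variable $Z=\sum_vp_v(K-y_v)$ is nonnegative and satisfies
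\[
\E Z\le1120/\sqrt t+3H/t.
\]
With probability at least $3/8$, the event in P3 holds and $Z$ is at most twice this bound. In that case, $d_v/t-y_v\le\min\{\Gamma,K-y_v\}$ for all $v$. Since $e^x\le1+2x_+$ for $x\le1$,
\[
\Lambda'=\tilde\Lambda+\Gamma\ln\sum_vp_v\,e^{(d_v/t-y_v)/\Gamma}\le\tilde\Lambda+2Z,
\]
which implies~\eqref{eq:drop}.

\emph{All iterations.} In each iteration, $t>\Lambda^*/K$, so each error term in~\eqref{eq:drop} is at most $K/4$. The potential therefore falls by at least $K/2$. For $C_1$ large, the potential starts at no more than $Kn-\Delta(n)+H\le Kn$, so the number $T$ of iterations is at most $2n$. The $j$'th iteration from the end has $t>\Lambda/K\ge j/2$. Consequently, the error terms sum to at most
\[
\Delta_1=\sum_{j=1}^{2n}\Big(\frac{5000}{\sqrt{j/2}}+\frac{26H}{j}\Big)=O(\sqrt n+\ln n\ln^2R).
\]
The final potential is positive, so $TK<Kn-\Delta(n)+H+\Delta_1$. Choose $C_1$ such that $\Delta(n)\ge H+\Delta_1+5\Lambda^*$. Then $n-T>5\Lambda^*/K$, and in particular $n-T\ge1$.

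If the final potential is at most $K$, one more middle switch takes all remaining pieces. Otherwise, $K<\Lambda^*$ and all remaining $d_v$ are at most $\Lambda^*$. First fit skips a middle switch only if one end of the piece already has more than $K-1$ units on it. It thus uses at most $2\Lambda^*/(K-1)+1\le5\Lambda^*/K$ middle switches.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
If $k\ge N$, split all flows evenly. Otherwise, set $K=2\lfloor k/4\rfloor$ and $J=\lfloor k/2\rfloor-1$. For $k\ge454$, let $\varepsilon=(\Delta(N)+1)/(KN)$.

If $k<454$ or $\varepsilon>1/2$, the claimed bound is at least $3$ for $C_0$ large. Greedy unsplittable routing achieves $3$: by~\eqref{eq:tor}, each flow finds a path whose two link loads sum to at most $2$.

In the remaining case, $J\ge226$. Run the algorithm with
\[
\gamma=\frac{1+\delta}{1-\varepsilon}\le1+2\varepsilon+2\delta.
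\]
By Lemma~\ref{lem:cut}, the pieces cover the flows, and initially $d_v\le(1+\delta)KN/\gamma+1=KN-\Delta(N)$. By Lemma~\ref{lem:pack}, the routing uses at most $N$ middle switches and has congestion at most $\gamma$, which is within the claimed bound. A flow is at most $K$ units long, so it overlaps at most $K+1$ unit pieces and at most $J$ small ones. It therefore uses at most $K+1+J\le k$ paths. Finally, the numbers of pieces, slots, and iterations are polynomial in $N$ and $R$.
\end{proof}

\section{Lower Bounds on Congestion}\label{sec:lower}

To cover both parts of Corollary~\ref{cor:tight}, we allow $N'\ge N$ middle switches in this section. Each ToR switch still has $N$ servers.

\medskip
\textbf{The relay gadget.} A \emph{relay of width $a$} consists of an input switch $I$, an output switch $O$, and $N-a$ \emph{internal} flows of demand $1$, which match $N-a$ servers of $I$ to $N-a$ servers of $O$. The other $a$ servers of each switch are \emph{free}. The free servers of $O$ receive \emph{incoming} flows of total demand $a$, and those of $I$ send \emph{outgoing} flows of total demand $a$. The internal flows share links with both groups, which ties the routings of the two groups together.

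\begin{lemma}\label{lem:relay}
In a routing with congestion $c$, let $\mathrm{in}(m)$ and $\mathrm{out}(m)$ be the incoming and outgoing traffic of a relay through middle switch $m$. Then
\[
\sum_m(\mathrm{out}(m)-\mathrm{in}(m))_+=\sum_m(\mathrm{in}(m)-\mathrm{out}(m))_+\le cN'-N.
\]
\end{lemma}

\begin{proof}
Both sums equal $\sum_m\max\{\mathrm{in}(m),\mathrm{out}(m)\}-a$. The internal traffic through $m$ is at most $c-\max\{\mathrm{in}(m),\mathrm{out}(m)\}$. Sum this over $m$, and recall that the internal traffic totals $N-a$.
\end{proof}

\begin{theorem}\label{thm:grid}
Let $a$ and $k$ be positive integers with $5a^2k^2\le N$ and $10ak^2<R$. There is a set of flows for which every $k$-path routing over $N'\ge N$ middle switches has congestion $c$ with $cN'>N+a/4$.
\end{theorem}

\begin{proof}
\textbf{Designing the set of flows.} Let $g=5ak^2$. Take $g$ \emph{row relays} and $g$ \emph{column relays}, all of width $a$, and one further input switch $I_0$ and output switch $O_0$. This uses $2g+1\le R$ switches per side. Besides the internal flows, there are three types of flows.
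\begin{itemize}
\item \emph{Type 1:} One flow of demand $1$ from $I_0$ to each free destination of each row relay. These $ag\le N$ flows leave distinct servers.
\item \emph{Type 2:} For all $i,j\in[g]$ and $r\in[a]$, one flow of demand $1/g$ from the $r$'th free source of row $i$ to the $r$'th free destination of column $j$.
\item \emph{Type 3:} One flow of demand $1$ from each free source of each column relay to $O_0$. These flows enter distinct servers.
\end{itemize}
Every server has total demand at most $1$. The type 2 traffic forms a $g\times g$ grid with $a/g$ in each cell.

\medskip
\textbf{Bounding the congestion.} Suppose that a $k$-path routing has $cN'\le N+a/4$. Since $a<N$, we have $c<5/4$.

For each row, discard type 2 traffic until, on every middle switch, it is at most the type 1 traffic of that row. Then do the same for each column, comparing with its type 3 traffic. By Lemma~\ref{lem:relay}, at most $a/4$ is discarded per relay. Hence at least $ag/2$ remains. Let $x(m)$ be the part of it that uses middle switch $m$.

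Let $p_m$ be the number of rows whose type 1 flows use $m$, and let $q_m$ be the number of columns whose type 3 flows use $m$. All type 1 flows leave $I_0$, so $x(m)\le c$. The remaining traffic through $m$ lies in $p_m$ rows and $q_m$ columns, so also $x(m)\le p_mq_m\,a/g$. Taking the geometric mean of these bounds,
\[
x(m)\le\sqrt{ca/g}\,\sqrt{p_mq_m}\le\sqrt{ca/g}\;\frac{p_m+q_m}2 .
\]
Each flow uses at most $k$ paths, so $\sum_mp_m\le agk$ and $\sum_mq_m\le agk$. Therefore,
\[
\frac{ag}2\le\sum_mx(m)\le agk\sqrt{ca/g}=ag\sqrt{c/5}<\frac{ag}2,
\]
a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Take $N'=N$ and $a=\lfloor\sqrt{N/5}/k\rfloor\ge1$. Then $5a^2k^2\le N$ and $10ak^2\le\sqrt{20}\,k\sqrt N<R$. Since $a\ge\sqrt{N/5}/(2k)$, Theorem~\ref{thm:grid} gives $c>1+a/(4N)\ge1+1/(18k\sqrt N)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:tight}}]
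In the stated range, $\ln N\ln^2R=O(\sqrt N)$. For $C$ large, both $2^{-2^{k/C_0}}$ and $\delta$ are at most $1/N\le1/(k\sqrt N)$. Also, $R\ge N\ge5k\sqrt N$. Part (1) thus follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

For part (2), Theorem~\ref{thm:grid} with the same $a$ shows that $c\le1$ requires $N'>N+\sqrt N/(18k)$. Conversely, run the algorithm with $K$ and $J$ as before and $\gamma=1$. Initially, $d_v\le(1+\delta)KN+1$. Lemma~\ref{lem:pack} applies with
\[
n=N+\big\lceil\delta N+(\Delta(2N)+1)/K\big\rceil=N+O(\sqrt N/k),
\]
since $n\le2N$ for $N$ large.
\end{proof}

\section{Routing with Congestion $1$}\label{sec:exact}

The first statement of Theorem~\ref{thm:exact} is Theorem~\ref{thm:grid} with $a=1$ and $N'=N$. For the second, we extract perfectly balanced traffic from middle switches that are almost full. A \emph{line} of a matrix is a row or a column.

\begin{lemma}\label{lem:hall}
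Let $X$ be a nonnegative $R\times R$ matrix with line sums at most $1$ and total at least $R-1/2$. There is a matrix $Y$ with $0\le Y\le X$ whose line sums all equal $1/2$.
\end{lemma}

\begin{proof}
By the max-flow min-cut theorem, it suffices that, for every set $A$ of rows and set $B$ of columns, the entries in $A\times B$ sum to at least $r/2$, where $r=|A|+|B|-R$. This is immediate for $r\le0$. For $r\ge1$, the sum is at least
\[
(R-1/2)-(R-|A|)-(R-|B|)=r-1/2\ge r/2.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of the second statement of Theorem~\ref{thm:exact}}]
Add dummy flows of demand at most $1$ until every ToR switch has total demand exactly $N$. We proceed in rounds. At the start of a round, $n$ middle switches are unused, and the unrouted demand at every ToR switch is exactly $n$. Initially, $n=N$.

Suppose that $n>\max\{8,R^{2/3}\}$, so that $\ln n\ln^2R=O(\sqrt n)$. The unrouted demands satisfy~\eqref{eq:tor} with $n$ in place of $N$. Theorem~\ref{thm:upper} therefore gives a tentative routing over $n$ middle switches, with congestion at most $\gamma=1+1/(4R)$ and with
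\[
k_n=O(R/\sqrt n+\ln\ln R)
\]
paths per flow. Let $X^m$ be the input--output traffic matrix of its $m$'th middle switch, divided by $\gamma$. Each $X^m$ has line sums at most $1$. The amounts by which the totals of these matrices fall short of $R$ add up to $Rn(1-1/\gamma)\le n/4$. Hence at least $n/2$ of them satisfy the hypothesis of Lemma~\ref{lem:hall}.

Choose $2\lfloor n/4\rfloor$ such matrices, and reduce each to line sums $1/2$, scaling the flows within an entry proportionally. Group them in pairs, and route each pair through one unused middle switch. Every link of that switch receives load exactly $1$. Discard the rest of the tentative routing. The round gives each flow at most $k_n$ new paths, and restores the invariant with $n-\lfloor n/4\rfloor\le7n/8$ in place of $n$.

Once $n\le\max\{8,R^{2/3}\}$, split the unrouted demands evenly over the last $n$ middle switches. There are $O(\ln N)$ rounds. The terms $R/\sqrt n$ grow geometrically and stay below $R^{2/3}$. Each flow thus uses $O(R^{2/3}+\ln N\ln\ln R)$ paths.
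\end{proof}

\section{Related Work}\label{sec:related}

\textbf{Routing with a bounded number of paths.} Baier, K\"ohler, and Skutella~\cite{BKS} introduced $k$-splittable flows and studied their approximability in general networks. The Clos model used here, the bounds for $k=1$, and the question of the trade-off are due to Ferreira et al.~\cite{FAS}. Their cross gadget also uses flows of demand $1$ to constrain where other flows can go. The final count in Theorem~\ref{thm:grid} is the planar case of the Loomis--Whitney inequality~\cite{LW}, familiar from communication lower bounds.

\medskip
\textbf{Multirate rearrangeability.} For unsplittable flows, the question in Corollary~\ref{cor:tight}(2) is the multirate rearrangeability problem of Chung and Ross~\cite{CR}. Gajjala and Khan~\cite{GK} show that $(1.62+o(1))N$ middle switches suffice and that $4N/3$ can be necessary.

Their paper is also the closest to ours in technique. They bundle parallel edges so that the remainders form a simple graph, describe bins by slots, and couple the room at the two ends of an edge by a product rule. We use all three ideas. Their rounding theorem concerns unsplit edges and leaves weight $\varepsilon N+O_\varepsilon(N^{3/4})$ uncolored at a vertex. To reach an error of order $\sqrt N$, we add the sparse set of sizes $\mathcal S$, the crosswise pairing of two independent roundings, and the degree-dependent corrections of Step 3.

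\medskip
\textbf{Other ingredients.} Separating a traffic matrix into a coarse part and a remainder is standard in switch scheduling; see Towles and Dally~\cite{TD}. The cutting rule of Phase 1 adapts the Fibonacci--Sylvester greedy expansion into unit fractions. Claim~\ref{cl:mgf} follows the derivation of Chernoff bounds under negative correlation by Panconesi and Srinivasan~\cite{PS}, and $\Lambda$ is the usual exponential potential of multiplicative-weights methods.

\section{Discussion and Open Questions}\label{sec:open}

With one path per flow, the lower bound of $3/2$ in~\cite{FAS} persists as the network grows. With order $\log\log N$ paths per flow, and $R$ polynomial in $N$, the overload falls below order $1/\sqrt N$. Further paths then reduce it only in inverse proportion to their number, throughout the range of Corollary~\ref{cor:tight}. Approaching congestion $1$ thus takes very few paths, while attaining it can take polynomially many. These conclusions are asymptotic: the constants in our upper bound are large.

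Three questions remain. First, does the bound $1+O(1/(k\sqrt N))$ hold for every $k\ge2$? Theorem~\ref{thm:lower} covers constant $k$, but our algorithm needs order $\log\log N$ pieces to represent a demand accurately enough. Second, for $R=\Theta(N)$, the number of paths needed for congestion $1$ lies between order $N^{1/2}$ and order $N^{2/3}$. We conjecture that the lower bound is correct up to logarithmic factors. Third, our algorithm uses the entire set of flows in advance. The corresponding trade-off for online routing is open.

\end{document}
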